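\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lim}{Lim}

\begin{document}
\title{Minimax Batch Regret and the Value of Knowing the Batch Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batch regret is the excess logarithmic loss on a test batch of length $\ell$ after training on $n$ batches. We determine its minimax value for memoryless sources on the entire simplex, for every finite alphabet and every $n$, through a third term of order $\ell^{-1-1/\sqrt6}$. The coefficient of this term is the value of a prediction problem for a Poisson process. A predictor that does not depend on the batch length can attain the first two terms, but never the third. For binary sources, no mixture with a fixed prior attains even the first term, and the best such mixture is asymptotically an add-constant predictor.
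\end{abstract}

\section{Introduction}
A language model is fitted to many sequences and then scored on a new one. Bondaschi and Gastpar \cite{bg24} proposed batch regret as a way to bring this procedure into the theory of universal prediction. Their main theorem concerns binary memoryless sources with parameter in $[\delta,1-\delta]$. It shows that add-constant predictors, trained on $n$ batches of length $\ell$, have regret $\frac12\log(1+\frac1n)+o(\frac1{n\ell})$ as $n$ and $\ell$ grow. Here we allow every parameter value and every predictor.

Let $\theta=(\theta_1,\dots,\theta_k)$ be a distribution on $k\ge2$ symbols. The training set has $t=n\ell$ i.i.d. symbols. A predictor $\hat p$ is described by its next-symbol distributions $q_N=(q_{N,1},\dots,q_{N,k})$, $t\le N<t+\ell$, where $q_N$ is a function of the first $N$ symbols. Put
\[
D(\mu\|v)=\mu\log\frac{\mu}{v}-\mu+v\ge0,\qquad \KL(\theta\|q)=\sum_iD(\theta_i\|q_i).
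\]
By the chain rule, the definition in \cite{bg24} takes the following form, which makes sense for all positive integers $t,\ell$.

\begin{dfn}
The \emph{batch regret} and its minimax value over the entire simplex are
\[
R(\hat p,\theta)=\sum_{N=t}^{t+\ell-1}\E_\theta\,\KL(\theta\|q_N),\qquad R^*(t,\ell)=\inf_{\hat p}\sup_\theta R(\hat p,\theta).
\]
A predictor is \emph{horizon-free} if the functions $q_N$ do not depend on $t$ and $\ell$.
\end{dfn}

Our main result is a three-term expansion of $R^*$. Let $\alpha=1+1/\sqrt6$. For binary sources, fixed $n$ and $\ell\to\infty$, it reads
\[
R^*=\frac12\log\Big(1+\frac1n\Big)-\frac{1+\sqrt{2/3}}{n(n+1)\ell}
+\frac{2\kappa(1/n)+o(1)}{\alpha\,\mathrm B(\alpha,\alpha)}\cdot\frac{n^{-\alpha}-(n+1)^{-\alpha}}{\ell^{\alpha}},
\]
where $\mathrm B$ is the Beta function and $\kappa$ is a positive function defined in Section II. The theorem also covers $n\to\infty$, the regime of \cite{bg24}. We then find the order of the loss incurred by horizon-free predictors, and the exact first-order loss incurred by mixtures with a fixed prior.

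\emph{Remark.} The batch problem does not reduce to next-symbol prediction. For fixed $n$, adding up the minimax regrets of the $\ell$ individual symbols gives a strictly larger third term (Theorem~\ref{thm:free}).

\emph{Notation.} Logarithms are natural and $k$ is fixed. We write
\[
\nu=\tfrac1{\sqrt6},\quad \alpha=1+\nu,\quad A=k\alpha,\quad B=\mathrm B(\alpha,A-\alpha),\quad Q(b)=\tfrac12\big((b-1)^2-\nu^2\big),\quad \psi(\lambda)=(1+\lambda)^{-1-2\nu}.
\]
Note that $2\nu<1$. The Poisson probabilities are $P_\mu(x)$, and $X_i$ is the count of symbol $i$ among the first $N$ symbols. The positive constants $c,C$ may change from line to line.

\subsection{Related work}
Minimax regret without training data was determined by Xie and Barron \cite{xb}. For $\ell=1$, Krichevsky \cite{kri} used a Poisson approximation near the boundary to find the best add-constant predictor, whose leading coefficient is $0.50922\ldots$ Braess and Sauer \cite{bs} reached the optimal coefficient $\frac12$ by treating small counts separately. Komaki \cite{kom} discovered the constant $\alpha$ and obtained the second-order minimax term for $\ell=1$, on subsets of the simplex that exclude a shrinking neighborhood of the boundary.

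For general $\ell$, the first-order minimax regret is due to Fogel and Feder \cite{ff}; see \cite[Sec.~VIII]{bg26}. A binary lower bound with error $O(\frac{\log t}{t})$ appears in \cite{bg25}. The recent paper \cite{bg26} sharpens the converse, reduces the interior error of \cite{bg24} to $O(\frac1{n^2\ell})$, and computes the first-order regret of add-constant predictors on $[0,1]$. Nearly minimax prediction of Poisson processes is studied in \cite{lk}. The need to know the horizon has been investigated for worst-case regret without training data in \cite{wrm}.

\subsection{Overview}
Section II studies the Poisson problem that governs rare symbols. Section III derives the minimax batch regret. Sections IV and V treat horizon-free predictors and mixture predictors. Three calculations are deferred to the Appendix.

\section{Poisson sources}
We begin with an expansion for predictors whose added constant varies slowly with the count. For constant $b$ and $h=0$ it agrees with \cite[Theorem 1]{kom}.

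\begin{lem}\label{lem:exp}
Let $X\sim\mathrm{Binomial}(N,\theta)$ and $\lambda=N\theta$, or let $X\sim\mathrm{Poisson}(\lambda)$ with the convention $\theta=0$, $N=\infty$. Suppose that $d(x)=x+b(x)+h(x)\ge1/K$ at all values of $X$, that $|b|,|h|\le K$, that $|x^jb^{(j)}(x)|\le K$ for $j\le4$ and real $0<x\le N$, and that $h(x)=0$ for $x>K$. Then, for $\lambda\ge1$, $\E\,d(X)=\lambda+b(\lambda)+O(\lambda^{-1})$ and
\begin{equation}\label{eq:exp}
\E\,D(\lambda\|d(X))=(1-\theta)\Big(\frac12+b'(\lambda)\Big)+\frac{Q(b(\lambda))}{\lambda}+\frac{b(\lambda)-\frac12+\frac\theta{12}}{N}+O(\lambda^{-2}).
\end{equation}
The implied constants depend only on $K$.
\end{lem}
\begin{IEEEproof}
This is proved in Appendix A.
\end{IEEEproof}

Fix $\tau\ge0$, which will be the limit of $\ell/t$, and put $s(u)=1+\tau u$. Let $U$ have density $c_\tau/s(u)$ on $[0,1]$, where $c_\tau=\tau/\log(1+\tau)$, read as $1$ at $\tau=0$. The variable $U$ represents the position inside the test batch. Let $S=s(U)$. Under $\E_\lambda$, the count $Z$ is $\mathrm{Poisson}(S\lambda)$ given $U$.

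A \emph{rule} is a measurable function $d:[0,1]\times\{0,1,\dots\}\to(0,\infty)$. It is \emph{stationary} if it does not depend on $u$. Define
\[
\rho_d(\lambda)=\E_\lambda D(S\lambda\|d(U,Z)),\qquad \Phi_d(\lambda)=\E_\lambda\log\frac{Z+\alpha}{d(U,Z)} .
\]
Both are convex in $d$. We write $\rho_{[\beta]}$ for the risk of the rule $x+\beta$, and $\rho^0$ for risks at $\tau=0$. A stationary rule has $\rho_d(\lambda)=\E\rho^0_d(S\lambda)$.

\begin{dfn}
A rule is \emph{feasible} if $\rho_d(\lambda)\le\frac12$ for all $\lambda\ge0$. We set
\[
a(d)=\lim_{\lambda\to\infty}\frac{\lambda^\alpha\Phi_d(\lambda)}{\E S^{-\alpha}},\qquad \kappa(\tau)=\inf\{a(d):d\text{ feasible}\}.
\]
\end{dfn}

No add-constant rule is feasible:
\begin{equation}\label{eq:addfail}
\sup_\lambda\rho_{[\beta]}(\lambda)>\tfrac12\qquad\text{for every }\beta>0.
\end{equation}
For $\beta>\frac12$ this holds because $\rho_{[\beta]}(0)=\beta$. For $\beta\le\frac12$ it follows from \eqref{eq:exp} at large $\lambda$, since $Q(\beta)>0$.

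\begin{lem}\label{lem:flux}
Every feasible rule satisfies $\E[d(U,x)+|\log d(U,x)|]\le C(1+x)^2$, with $C$ depending only on $\tau$. The functions $\rho_d,\Phi_d$ are continuous, the limit $a(d)$ exists in $(0,\infty]$, and
\begin{equation}\label{eq:flux}
a(d)=\kappa_*+\frac1{\E S^{-\alpha}}\int_0^\infty\lambda^\nu\Big[\frac12-\rho_d(\lambda)+\E_\lambda D(Z+\alpha\|d(U,Z))\Big]d\lambda,
\end{equation}
where $\kappa_*=\int_0^\infty\lambda^\nu(\rho^0_{[\alpha]}(\lambda)-\frac12)\,d\lambda>0.07$.
\end{lem}
\begin{IEEEproof}
Considering $v\le1$ and $v\ge1$ separately, and using $\log v\le2\sqrt v$, one finds
\begin{equation}\label{eq:coerc}
v+|\log v|\le2D(\mu\|v)+11\mu^2\qquad(\mu\ge1).
\end{equation}
Integrate $\rho_d\le\frac12$ over $0\le\lambda\le x+2$, and keep only the part where $Z=x$ and $S\lambda\in[x+1,x+2]$. There $P_{S\lambda}(x)\ge c/(1+x)$, so \eqref{eq:coerc} gives the first claim. This bound yields continuity and permits termwise differentiation.

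We now integrate by parts, as in Karlin's admissibility argument \cite{kar}. Since $\lambda\,\partial_\lambda P_{s\lambda}(x)=(x-s\lambda)P_{s\lambda}(x)$,
\[
(\lambda^\alpha\Phi_d)'=\lambda^\nu\E_\lambda\Big[(Z+\alpha-S\lambda)\log\frac{Z+\alpha}{d}\Big]
=\lambda^\nu\big[\rho_{[\alpha]}-\rho_d+\E_\lambda D(Z+\alpha\|d)\big].
\]
As $Q(\alpha)=0$, Lemma~\ref{lem:exp} gives $\rho^0_{[\alpha]}-\frac12=O(\lambda^{-2})$. Hence $\int_0^\infty\lambda^\nu(\rho_{[\alpha]}-\frac12)d\lambda$ converges absolutely, and by scaling it equals $\kappa_*\E S^{-\alpha}$. The remaining integrand is nonnegative, which proves \eqref{eq:flux}. The bound on $\kappa_*$ is in Appendix B.
\end{IEEEproof}

Next we introduce a family of smooth rules. For $a>0$ let
\[
\varepsilon_a(x)=\Big(\frac1{\nu+1/4}+\frac{x^\nu}{a}\Big)^{-1},\qquad \sigma_a(x)=x+\alpha-\varepsilon_a(x).
\]
The constant added by $\sigma_a$ increases from $\frac34$ to $\alpha$. The functions $x^j\varepsilon_a^{(j)}(x)$ are bounded uniformly in $a$, and
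\begin{equation}\label{eq:ric}
-x\varepsilon_a'=\nu\varepsilon_a-\omega\varepsilon_a^2,\qquad \omega=\frac{\nu}{\nu+1/4}>\frac12 .
\end{equation}
Lemma~\ref{lem:exp} and $Q(\alpha-\varepsilon)=-\nu\varepsilon+\varepsilon^2/2$ give, uniformly in $a$,
\begin{equation}\label{eq:sig0}
\rho^0_{\sigma_a}(\lambda)=\frac12-\Big(\omega-\frac12\Big)\frac{\varepsilon_a(\lambda)^2}{\lambda}+O(\lambda^{-2}).
\end{equation}
Also $\log\frac{x+\alpha}{\sigma_a(x)}\sim ax^{-\alpha}$. So, for fixed $a$ and $\tau$, there is $C_a>0$ such that, as $\lambda\to\infty$,
\begin{equation}\label{eq:sig}
\rho_{\sigma_a}(\lambda)=\tfrac12-(C_a+o(1))\psi(\lambda),\qquad a(\sigma_a)=a .
\end{equation}
Call $h(u,x)$ \emph{local} if it is continuous in $u$ and identically zero for all large $x$.

\begin{lem}\label{lem:exist}
There is a stationary rule $d_0=\sigma_a+h$, with $h$ local, such that for every $\tau$ we have $\rho_{d_0}\le\frac12-c\psi$ for some $c>0$. Consequently $0.07<\kappa(\tau)<\infty$.
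\end{lem}
\begin{IEEEproof}
The rule is constructed in Appendix C. A local change alters $\Phi$ by an exponentially small amount, so $a(d_0)=a$. The lower bound is Lemma~\ref{lem:flux}.
\end{IEEEproof}

A feasible rule may be very irregular, and only its risk averaged over the batch is controlled. The next lemma shows that it can still be joined to a smooth rule at almost no cost. The proof combines an exponential cutoff in the count with a change of time.

\begin{lem}\label{lem:glue}
For every $a>\kappa(\tau)$ there is a rule $\sigma_a+h$, with $h$ local, whose risk is less than $\frac12$ at every $\lambda\ge0$.
\end{lem}
\begin{IEEEproof}
Write $\sigma=\sigma_a$. Mixing a nearly optimal feasible rule with a small proportion of $d_0$, we obtain a rule $d$ with $a(d)<a$ and $\rho_d\le\frac12-c\psi$. In particular $\Phi_d(\lambda)\le\Phi_\sigma(\lambda)$ for large $\lambda$.

Let $\frac12\le z<1$. Since $s(zu)=1-z+zs(u)$, the cutoff
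\[
\chi(u,x)=\frac{s(zu)}{s(u)}\Big(\frac{zs(u)}{s(zu)}\Big)^x
\]
lies in $[0,1]$ and satisfies the exact identity
\begin{equation}\label{eq:tilt}
\frac{z}{s(zu)}P_{s(zu)\lambda}(x)\,\chi(u,x)=\frac{\xi}{s(u)}P_{s(u)z\lambda}(x),\qquad \xi=ze^{-(1-z)\lambda}.
\end{equation}
The factor $\xi$ does not depend on $u$. Define
\[
d_z(zu,x)=\chi(u,x)d(u,x)+(1-\chi(u,x))\sigma(x)\qquad(0\le u\le1),
\]
and let $d_z=\sigma$ at positions in $(z,1]$. Convexity, \eqref{eq:tilt} and $s(zu)\lambda=s(u)z\lambda+(1-z)\lambda$ give
\begin{align*}
\rho_{d_z}(\lambda)&\le\rho_\sigma(\lambda)+\xi\,\E_{z\lambda}\Big[d-\sigma-\big(Sz\lambda+(1-z)\lambda\big)\log\frac d\sigma\Big]\\
&=(1-\xi)\rho_\sigma(\lambda)+\xi\Big[\rho_d(z\lambda)+\rho_\sigma(\lambda)-\rho_\sigma(z\lambda)-(1-z)\lambda\,(\Phi_\sigma-\Phi_d)(z\lambda)\Big].
\end{align*}
Call the last expression $\bar\rho_z(\lambda)$. By \eqref{eq:sig}, there are $\Lambda$ and $z_0<1$ such that for $\lambda\ge\Lambda$ and $z\ge z_0$,
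\[
\rho_\sigma(\lambda)<\tfrac12,\qquad \rho_\sigma(\lambda)-\rho_\sigma(z\lambda)<c\psi(\lambda),\qquad (\Phi_\sigma-\Phi_d)(z\lambda)\ge0 .
\]
Thus $\bar\rho_z<\frac12$ on $[\Lambda,\infty)$. On $[0,\Lambda]$, continuity gives $\bar\rho_z\to\rho_d$ uniformly as $z\to1$. Fix $z$ such that $\bar\rho_z<\frac12$ everywhere. Since $\bar\rho_z-\rho_\sigma$ decays exponentially, $\bar\rho_z\le\frac12-c'\psi$ for some $c'>0$.

Now set $\chi(u,x)=0$ for $x>J$. Because $D\ge0$, the bound $\bar\rho_z$ grows by at most
\[
\xi\,\E_{z\lambda}\big[\one\{Z>J\}D(s(zU)\lambda\|\sigma(Z))\big]\le C\xi(1+\lambda)^3/J,
\]
which is below $c'\psi/3$ for large $J$. For $x\le J$, the function $d_z(\cdot,x)$ and its logarithm are integrable. By truncation and Lusin's theorem, we can replace it by a continuous positive function so that both change by at most $\eta$ in $L^1$. This changes the risk by at most $C\eta(1+\lambda)^{J+1}e^{-\lambda}$, which is below $c'\psi/3$ for small $\eta$.
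\end{IEEEproof}

\section{Memoryless sources}
We return to the $k$-ary problem. Sums over $N$ range over $t\le N<t+\ell$ unless stated otherwise. Put
\[
M=\frac{k-1}2\log\frac{t+\ell}{t}-\frac{(k-1)\big((7+2\sqrt6)k-2\big)}{12}\Big(\frac1t-\frac1{t+\ell}\Big),\qquad T=\sum_NN^{-1-\alpha}.
\]
When $\ell/t$ is bounded, $T$ has order $\ell t^{-2-\nu}$.

\begin{thm}\label{thm:main}
Let $t\to\infty$ and $\ell/t\to\tau\in[0,\infty)$. Then
\[
R^*(t,\ell)=M+\Big(\frac{k\,\kappa(\tau)}{B}+o(1)\Big)T .
\]
For $t=n\ell$, this covers fixed $n$ with $\tau=1/n$, and $n\to\infty$ with $\tau=0$ and arbitrary $\ell$.
\end{thm}
\begin{IEEEproof}
The lower bound follows by applying Lemma~\ref{lem:conv} below to nearly minimax predictors along subsequences. We prove the upper bound. Fix $a>\kappa(\tau)$, take $d=\sigma_a+h$ from Lemma~\ref{lem:glue}, and write $\varepsilon=\varepsilon_a$. Define
\[
g(y)=\frac1B\int_0^1\big(v+(1-v)y\big)^\nu(1-v)^{A-\alpha-1}dv,\qquad 0\le y\le1 .
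\]
Then $g$ is continuous, $g(0)=1$, and each $y^jg^{(j)}(y)$ is bounded. Moreover $(1-y)^{A-\alpha}g(y)=\frac1B\int_y^1v^\nu(1-v)^{A-\alpha-1}dv$, so
\begin{equation}\label{eq:g}
(A-\alpha)g(y)-(1-y)g'(y)=y^\nu/B .
\end{equation}
At time $N$ let $u=(N-t)/\ell$, and use the predictor
\begin{equation}\label{eq:pred}
q_{N,i}=\frac{d_N(X_i)}{\sum_jd_N(X_j)},\qquad d_N(x)=x+\alpha-e_N(x),\qquad e_N(x)=\varepsilon(x)g(x/N)-h(u,x).
\end{equation}
For large $N$, $d_N$ is bounded away from zero and satisfies Lemma~\ref{lem:exp} with a fixed $K$. For $X\sim\mathrm{Binomial}(N,y)$ set
\[
\Delta_N(y)=\E D(Ny\|d_N(X))+\frac{A\,\E e_N(X)}{N+A}-\frac{1-y}2-\frac{\alpha-\frac12+\frac y{12}}N .
\]
We have
\[
\E_\theta\KL(\theta\|q_N)=\frac1N\sum_i\E\big[D(N\theta_i\|d_N(X_i))-\alpha+e_N(X_i)\big]+\E\log\frac{N+A-\sum_ie_N(X_i)}{N}.
\]
The last logarithm is at most $\log(1+\frac AN)-\sum_ie_N(X_i)/(N+A)$. Hence
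\begin{equation}\label{eq:one}
\E_\theta\KL(\theta\|q_N)\le\frac{k-1}{2N}-\frac{(k-1)(6k\alpha^2+1)}{12N^2}+\frac1N\sum_i\Delta_N(\theta_i)+O(N^{-3}),
\end{equation}
where $Q(\alpha)=0$ was used to factor $-\frac{A^2}2+A-\frac k2+\frac1{12}$. We sum over $N$, using $6\alpha^2=7+2\sqrt6$, $\frac1N=\log(1+\frac1N)+\frac1{2N^2}+O(N^{-3})$ and $\frac1{N^2}=\frac1N-\frac1{N+1}+O(N^{-3})$. This gives
\begin{equation}\label{eq:sum}
R(\hat p,\theta)\le M+\sum_i\sum_N\frac{\Delta_N(\theta_i)}N+O(\ell t^{-3}).
\end{equation}

Suppose first that $\lambda=Ny\ge1$. Apply Lemma~\ref{lem:exp} with $b(x)=\alpha-\varepsilon(x)g(x/N)$, and then \eqref{eq:ric}. With $\varepsilon=\varepsilon(\lambda)$ and $g=g(y)$,
\begin{align*}
\Delta_N(y)&=(1-y)b'(\lambda)+\frac{Q(b(\lambda))}\lambda+\frac{(A-1)\varepsilon g}N+O(\lambda^{-2})\\
&=\frac\varepsilon N\big[(A-\alpha)g-(1-y)g'\big]-\frac{\varepsilon^2}\lambda\Big[\omega(1-y)g-\frac{g^2}2\Big]+O(\lambda^{-2}).
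\end{align*}
By \eqref{eq:g} and $\varepsilon\le a\lambda^{-\nu}$, the first term is at most $aN^{-\alpha}/B$. The second bracket tends to $\omega-\frac12>0$ as $y\to0$. Since $2\nu<1$, there are $y_0>0$ and $\Lambda\ge1$ such that the last two terms have a negative sum when $y\le y_0$ and $\lambda\ge\Lambda$. For $y\ge y_0$ they are $O(N^{-1-2\nu})$. Therefore
\[
\Delta_N(y)\le(a/B+o(1))N^{-\alpha}\qquad\text{uniformly for }ty\ge\Lambda .
\]

Suppose instead that $y=\lambda/t$ with $\lambda\le\Lambda$. The binomial probabilities converge to $P_{s(u)\lambda}(x)$ uniformly in $u$ and $\lambda$, and are at most $(C\Lambda)^x/x!$. As $d$ is continuous in $u$, Riemann sums give
\[
\frac{\sum_N\Delta_N(\lambda/t)/N}{\sum_N1/N}\longrightarrow\rho_d(\lambda)-\frac12
\]
uniformly on $[0,\Lambda]$. The limit is continuous and negative, so the numerator is eventually negative on this whole interval.

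Inserting the two cases in \eqref{eq:sum} gives $\sup_\theta R(\hat p,\theta)\le M+(ka/B+o(1))T$. Finally let $a\downarrow\kappa(\tau)$.
\end{IEEEproof}

The converse extracts one feasible rule from each face of the simplex. Its last assertion will be used in Section IV.

\begin{lem}\label{lem:conv}
Suppose that $\sup_\theta R(\hat p,\theta)\le M+(\zeta+o(1))T$ along a sequence with $t\to\infty$ and $\ell/t\to\tau$, where $\zeta\in\mathbb R$. Then there are feasible rules $d_1,\dots,d_k$ with $\sum_ia(d_i)\le B\zeta$. If $\hat p$ is horizon-free and the sequence is $t=n\ell$, $\ell=1,2,\dots$, then these rules can be chosen stationary.
\end{lem}
\begin{IEEEproof}
Replacing $q_{N,i}$ by $(1-N^{-3})q_{N,i}+N^{-3}/k$ costs $O(\ell t^{-3})=o(T)$. We may thus assume $q_{N,i}\ge N^{-3}/k$. We often omit the index $N$.

Give $\theta$ the $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ prior. Its posterior mean is the add-$\alpha$ predictor $p_i=(X_i+\alpha)/(N+A)$. The coordinate $\theta_i$ has density $w(y)=y^\nu(1-y)^{A-\alpha-1}/B$. The vector $\theta'=(\theta_j/(1-\theta_i))_{j\ne i}$ is Dirichlet and independent of $\theta_i$, under both the prior and the posterior. Define $p'$ and $q'$ by the same normalization.

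For the predictor $p$ we have $e_N=0$. So \eqref{eq:one} and \eqref{eq:sum} are equalities, and $\Delta_N(y)=O((Ny)^{-2})$ for $Ny\ge1$.

\emph{Step 1: a boundary inequality.} Fix $\Lambda\ge1$, and let $\delta=\Lambda/t$ and $G=\{\min_i\theta_i>\delta\}$. Since $\int_\delta^1y^{-2}w(y)dy\le C\delta^{\nu-1}$,
\begin{equation}\label{eq:int}
\E\big[\one_G\,|R(p,\theta)-M|\big]\le(C\Lambda^{\nu-1}+o(1))T,
\end{equation}
with $C$ independent of $\Lambda$. Let $L_N=\sum_j(\theta_j-p_j)\log(p_j/q_j)$. Then
\[
\KL(\theta\|q)-\KL(\theta\|p)=\KL(p\|q)+L_N\ge L_N,\qquad \E L_N=0,\qquad |L_N|\le C\log t .
\]
The probability that two coordinates are at most $\delta$ is $O(\delta^{2\alpha})$, and $\ell t^{-2\alpha}\log t=o(T)$. Hence
\begin{equation}\label{eq:faces}
\E\big[\one_G\,(R(\hat p,\theta)-R(p,\theta))\big]\ge-\sum_i\sum_N\E\big[\one\{\theta_i\le\delta\}L_N\big]-o(T).
\end{equation}
Given the past and $\theta_i$, the mean of $L_N$ is $(\theta_i-p_i)\Psi_i$, where
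\[
\Psi_i=\log\frac{p_i}{q_i}-\sum_{j\ne i}p_j'\log\frac{p_j}{q_j}.
\]
The posterior Beta density $\tilde w$ of $\theta_i$ satisfies $(y(1-y)\tilde w)'=(N+A)(p_i-y)\tilde w$. Integrating over $[0,\delta]$ and using Bayes' formula, we get
\begin{align*}
-\E\big[\one\{\theta_i\le\delta\}L_N\big]&=\frac{\delta w(\delta)}{N+A}\,\E\big[(1-\delta)\Psi_i\mid\theta_i=\delta\big]\\
&=\frac{\delta w(\delta)}{N+A}\,\E\Big[\log\frac{p_i}{q_i}-\sum_j\theta_j\log\frac{p_j}{q_j}\,\Big|\,\theta_i=\delta\Big].
\end{align*}
The sum over $j$ is at most $\KL(\theta\|q)$, whose expectations add up over $N$ to $O(\ell/t)$. Its total contribution is therefore at most $O(\ell t^{-2-\alpha})=o(T)$. Together with \eqref{eq:int}, \eqref{eq:faces} and $\Pr(G)\to1$, this gives
\begin{equation}\label{eq:bdry}
\big(\zeta+C\Lambda^{\nu-1}+o(1)\big)T\ge\delta w(\delta)\sum_i\sum_N\frac{\E[\log(p_i/q_i)\mid\theta_i=\delta]}{N+A}.
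\end{equation}

\emph{Step 2: the risk near a face.} Fix $i$. Draw $U$ as in Section II, independently of the source, and put $N=t+\lfloor U\ell\rfloor$ and $V=St\,q_{N,i}$. Note that $St/N\to1$ uniformly. For $\lambda>0$, let $\bar\E_\lambda$ denote expectation given $\theta_i=\lambda/t$. The density of $U$ gives
\begin{equation}\label{eq:total}
\bar\E_\lambda\big[St\,\KL(\theta\|q_N)\big]\le c_\tau\frac t\ell\sup_\theta R(\hat p,\theta)\le\frac{k-1}2+o(1).
\end{equation}
By the chain rule, $\KL(\theta\|q)\ge D(\theta_i\|q_i)+(1-\theta_i)\KL(\theta'\|q')$. Given $\theta_i$, the past can be simulated from $N$ samples of $\theta'$. So the mean of $\KL(\theta'\|q')$ is at least the Bayes risk with $N$ such samples, which is attained by the add-$\alpha$ predictor on $k-1$ symbols. By \eqref{eq:one} and Fatou's lemma, this risk is at least $(k-2-o(1))/(2N)$. For $k=2$ the term is absent. We conclude that
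\begin{equation}\label{eq:half}
\bar\E_\lambda D(S\lambda\|V)\le\tfrac12+o(1).
\end{equation}
By \eqref{eq:coerc}, $\bar\E_\lambda[V+|\log V|]$ stays bounded for each $\lambda\ge1$.

We also have $\Pr(N=m)\sim c_\tau t/(\ell m)$ uniformly in $m$, $\delta w(\delta)\sim\Lambda^\alpha t^{-\alpha}/B$, and $T\sim\ell t^{-1-\alpha}\E S^{-\alpha}/c_\tau$. Thus \eqref{eq:bdry} becomes
\begin{equation}\label{eq:bdry2}
\zeta+C\Lambda^{\nu-1}+o(1)\ge\frac{\Lambda^\alpha}{B\,\E S^{-\alpha}}\sum_i\bar\E_\Lambda\log\frac{X_i+\alpha}{V},
\end{equation}
where $\bar\E_\Lambda$ and $V$ in the $i$-th term refer to face $i$.

\emph{Step 3: the limiting rule.} For a bounded sequence $(y_j)$, indexed by our sequence of problems, let $\Lim y_j$ be the limit of the logarithmic means $\frac1{\log L}\sum_{j\le L}y_j/j$ along a fixed free ultrafilter. This functional is linear, ignores finitely many terms, and lies between $\liminf$ and $\limsup$.

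The law of $V$ given $(U,X_i)$ does not depend on $\lambda$. For $\lambda=1$ and fixed $x$, $\Pr(X_i=x\mid U)$ is eventually bounded below. So the Riesz representation theorem defines a finite measure $m_x$ and a finite signed measure $m'_x$ on $[0,1]$ by
\begin{align*}
\int f\,dm_x&=\Lim\int_0^1f(u)\,\bar\E[V\mid U=u,X_i=x]\,du,\\
\int f\,dm'_x&=\Lim\int_0^1f(u)\,\bar\E[\log V\mid U=u,X_i=x]\,du
\end{align*}
for continuous $f$. Let $d_i(\cdot,x)$ be the density of the absolutely continuous part of $m_x$.

For every $v>0$ we have $\log V\le\log v-1+V/v$, and hence $m'_x\le(\log v-1)du+m_x/v$. Letting $v\to\infty$ shows that the singular part of $m'_x$ is nonpositive. Minimizing over rational $v$ shows that its density is at most $\log d_i$ almost everywhere. In particular $d_i>0$ almost everywhere, so $d_i$ defines a rule, and
\begin{equation}\label{eq:meas}
m_x\ge d_i(u,x)\,du,\qquad m'_x\le\log d_i(u,x)\,du .
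\end{equation}

Let $\varphi(u,x,v)=f_0+f_1v-f_2\log v$ be nonnegative, where the $f_j(u,x)$ are continuous in $u$ and $f_1,f_2\ge0$. Whenever the sequence on the left is bounded,
\begin{equation}\label{eq:lsc}
\Lim\bar\E_\lambda\varphi(U,X_i,V)\ge\E_\lambda\varphi(U,Z,d_i(U,Z)).
\end{equation}
To see this, discard the terms with $X_i>J$, use the uniform convergence of the binomial probabilities to $P_{s(u)\lambda}(x)$ together with \eqref{eq:meas}, and let $J\to\infty$.

Take first $\varphi=D(s(u)\lambda\|v)$. By \eqref{eq:half}, $\rho_{d_i}(\lambda)\le\frac12$ for $\lambda>0$. Fatou's lemma extends this to $\lambda=0$, so $d_i$ is feasible. Next take $\varphi=\log\frac{x+\alpha}v+\eta v-\log\eta$ and let $\eta\downarrow0$. As $\bar\E_\Lambda V$ is bounded, this gives
\[
\Lim\bar\E_\Lambda\log\frac{X_i+\alpha}V\ge\Phi_{d_i}(\Lambda).
\]
The rules $d_i$ do not depend on $\Lambda$. Applying $\Lim$ to \eqref{eq:bdry2} and letting $\Lambda\to\infty$ yields $\sum_ia(d_i)\le B\zeta$.

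\emph{Step 4: horizon-free predictors.} Here $\Lim$ averages over scales, in the spirit of the Hunt--Stein theorem. Fix $x$ and let $v_N=N\,\bar\E[q_{N,i}\mid X_i=x]$ at the deterministic time $N$. This number does not depend on $\ell$. The integral defining $\int f\,dm_x$ equals
\[
\frac1\ell\sum_{n\ell\le N<(n+1)\ell}f\Big(\frac N\ell-n\Big)v_N+o(1),
\]
and it is bounded for $f=1$. Multiply by $1/\ell$ and sum over $\ell\le L$. The terms with $N>nL$ contribute $O(1)$. For $N\le nL$, the coefficient of $v_N$ is a Riemann sum:
\[
\sum_{N/(n+1)<\ell\le N/n}\frac1{\ell^2}f\Big(\frac N\ell-n\Big)=\frac1N\Big(\int_0^1f(u)du+o(1)\Big)\qquad(N\to\infty).
\]
The case $f=1$ shows that $\sum_{N\le nL}v_N/N=O(\log L)$. It follows that $\int f\,dm_x=m_x([0,1])\int_0^1f\,du$. So $m_x$ is a multiple of Lebesgue measure, and $d_i$ is stationary.
\end{IEEEproof}

\section{Horizon-free predictors}
The predictor \eqref{eq:pred} uses its position inside the test batch, even though the data are i.i.d. across batches. We now show that this dependence is necessary, and that it is worth exactly the order of the third term.

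\begin{thm}\label{thm:free}
There is a horizon-free predictor with $\sup_\theta R(\hat p,\theta)=R^*(t,\ell)+O(T)$ in every regime of Theorem~\ref{thm:main}. Conversely, for every $n$ there is $c_{n,k}>0$ such that every horizon-free predictor satisfies
\[
\limsup_{\ell\to\infty}\ \ell^{\alpha}\Big(\sup_\theta R(\hat p,\theta)-R^*(n\ell,\ell)\Big)\ge c_{n,k}.
\]
Moreover, $\kappa(\tau)<\kappa(0)$ for every $\tau>0$.
\end{thm}
\begin{IEEEproof}
For the first claim, use the stationary rule $d_0$ of Lemma~\ref{lem:exist} in \eqref{eq:pred}, with uniform predictions for the finitely many small $N$.

Let $\tau>0$, and let $\bar\kappa(\tau)$ be the infimum of $a(d)$ over stationary feasible rules. We will prove
\begin{equation}\label{eq:gap}
\kappa(\tau)<\bar\kappa(\tau).
\end{equation}
The converse then follows from Lemma~\ref{lem:conv} and Theorem~\ref{thm:main}. The last claim follows because $\bar\kappa(\tau)\le\kappa(0)$. Indeed, at $\tau=0$, averaging a rule over $u$ increases neither $\rho_d$ nor $a(d)$. The resulting stationary rule is feasible for every $\tau$, with the same value of $a(d)$.

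By the bound in Lemma~\ref{lem:flux} and dominated convergence, the stationary feasible rules form a compact set under pointwise convergence, and the integrand in \eqref{eq:flux} is continuous on this set. By Fatou's lemma, some stationary feasible $d$ attains $\bar\kappa(\tau)$.

Suppose that $a(d)=\kappa(\tau)$. Since $\kappa(\tau)>0$, we can pick $0<a<\kappa(\tau)$. For local $h$ define
\[
\mathcal L_h(\lambda)=\E_\lambda\Big[\Big(1-\frac{S\lambda}{d(Z)}\Big)h(U,Z)\Big],\qquad F_h=\frac{\rho_{\sigma_a}-\frac12+\mathcal L_h}{\psi}.
\]
By \eqref{eq:sig}, $F_h$ extends continuously to $[0,\infty]$, with $F_h(\infty)=-C_a<0$.

No $F_h$ is negative on all of $[0,\infty]$. If one were, consider for small $\eta>0$ the rule
\[
d_\eta=(1-\eta)\Big(d+\frac{\eta h}{1-\eta}\Big)+\eta\sigma_a .
\]
Convexity and Taylor's formula give $\rho_{d_\eta}\le\frac12+\eta F_h\psi+C\eta^2\psi\le\frac12$. They also give $a(d_\eta)\le(1-\eta)\kappa(\tau)+\eta a<\kappa(\tau)$, which is impossible.

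So the affine space $\{F_h\}\subset C[0,\infty]$ misses the open cone of negative functions. By the Hahn--Banach theorem, there is a probability measure $m$ on $[0,\infty]$ with $\int F_h\,dm\ge0$ for all local $h$. It is not concentrated at $\infty$, so $d\pi=dm/\psi$ is a nonzero measure on $[0,\infty)$. Linearity in $h$ forces $\int\mathcal L_h\,d\pi=0$ for all local $h$, that is,
\[
\int\big(d(x)-s\lambda\big)\lambda^xe^{-s\lambda}\,d\pi(\lambda)=0\qquad(x\ge0,\ 1\le s\le1+\tau).
\]
Let $\Pi(s)=\int e^{-s\lambda}d\pi(\lambda)$ and $\beta=d(0)$. The equation for $x=0$ says $s\Pi'=-\beta\Pi$, so $\Pi(s)=Cs^{-\beta}$ on an interval of positive length. The other equations then give $d(x)=-s\Pi^{(x+1)}(s)/\Pi^{(x)}(s)=x+\beta$. This contradicts \eqref{eq:addfail} and proves \eqref{eq:gap}.
\end{IEEEproof}

\section{Mixture predictors}
In this section the alphabet is binary, and $\theta\in[0,1]$ is the probability of a one. For a prior $W$ with $W((0,1))>0$, let $\hat p_W$ be the mixture predictor, whose prediction is the posterior mean of $\theta$. The add-constant predictors of \cite{bg24} correspond to symmetric Beta priors.

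The minimax predictor is itself a mixture, with a prior that depends on $t$ and $\ell$ \cite{bg25}. One may therefore hope that a well-chosen fixed prior improves on the add-constant family. To first order, none does. Define
\[
C^*(\tau)=\min_{\beta>0}\ \sup_{\lambda\ge0}\rho_{[\beta]}(\lambda).
\]
The minimum exists, because the supremum is lower semicontinuous in $\beta$ and tends to infinity as $\beta\to0$ or $\beta\to\infty$. By \eqref{eq:addfail}, $C^*(\tau)>\frac12$. The value $C^*(0)$ is Krichevsky's constant $0.50922\ldots$

\begin{thm}\label{thm:mix}
Let $t_j\uparrow\infty$, $t_{j+1}/t_j\to1$ and $\ell_j/t_j\to\tau\in[0,\infty)$. Then
\[
\min_W\ \limsup_{j\to\infty}\ \frac{\sup_\theta R(\hat p_W,\theta)}{\log(1+\ell_j/t_j)}=C^*(\tau)>\frac12,
\]
and the minimum is attained by an add-constant predictor. This applies in particular when one of $n,\ell$ is fixed and the other runs through the integers.
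\end{thm}
\begin{IEEEproof}
Achievability is the Poisson analysis of \cite{kri,bg26}, which we recall briefly. The add-$\beta$ predictor has regret $(H(\theta)+H(1-\theta))/N+O(N^{-2})$ at time $N$, where $H(y)=\E D(Ny\|X+\beta)$ with $X\sim\mathrm{Binomial}(N,y)$. By symmetry take $\theta\le\frac12$. If $t\theta\ge\Lambda$, Lemma~\ref{lem:exp} gives $H(\theta)+H(1-\theta)=\frac12+O(1/\Lambda)$. If $t\theta=\lambda\le\Lambda$, then $H(1-\theta)=o(1)$, and the normalized batch regret tends uniformly to $\rho_{[\beta]}(\lambda)$, as in Theorem~\ref{thm:main}. Letting $\Lambda\to\infty$ gives the upper bound.

For the converse, fix $W$ and suppose that the upper limit has a finite value $\zeta$. Let $I_x(N)=\int\theta^x(1-\theta)^{N-x}dW$. The prediction $q_N(x)$ after $x$ ones in $N$ symbols satisfies
\begin{equation}\label{eq:mom}
q_N(x)=\frac{I_{x+1}(N+1)}{I_x(N)},\qquad 1-q_N(x)=\frac{I_x(N+1)}{I_x(N)} .
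\end{equation}
It is nonincreasing in $N$, since observing a zero cannot raise the posterior mean. Put $f_N(x)=Nq_N(x)$. Take $\theta=\lambda/t_j$ and $N=t_j+\lfloor U\ell_j\rfloor$, and let $X$ be the number of ones. As in \eqref{eq:total},
\begin{equation}\label{eq:mixrisk}
\E D\big(S\lambda\,\|\,St_j\,q_N(X)\big)\le\zeta+o(1).
\end{equation}
Fix $x$ and take $\lambda=1$. By \eqref{eq:coerc}, each sufficiently late test batch contains a time $N$ at which $f_N(x)$ lies in a fixed compact subset of $(0,\infty)$. Monotonicity of $q_N(x)$ and $t_{j+1}/t_j\to1$ extend this, with a larger compact set, to all large $N$. By \eqref{eq:mom},
\[
\frac{q_{N+1}(x)}{q_N(x)}=\frac{1-q_{N+1}(x+1)}{1-q_N(x)}=1+O(1/N).
\]
So $f_{N'}(x)/f_N(x)\to1$ whenever $N\to\infty$ and $N'/N\to1$. Therefore \eqref{eq:mixrisk} implies, for fixed $\lambda$ and $J$ and real $y\to\infty$,
\begin{equation}\label{eq:scales}
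\sum_{x\le J}\E\Big[P_{S\lambda}(x)\,D\big(S\lambda\,\|\,f_{\lfloor Sy\rfloor}(x)\big)\Big]\le\zeta+o(1).
\end{equation}

Let $\bar f_L(x)=\frac1{\log L}\sum_{x<N\le L}f_N(x)/N$. Telescoping the second identity in \eqref{eq:mom} gives
\[
-\log I_x(L)=\bar f_L(x)\log L+O(1).
\]
The first identity gives $\log I_x(L)-\log I_{x+1}(L+1)=\log L+O(1)$. Hence $\bar f_L(x+1)-\bar f_L(x)\to1$. Along a subsequence on which $\bar f_L(0)$ converges to some $\beta>0$, we obtain $\bar f_L(x)\to x+\beta$ for every $x$.

Now average \eqref{eq:scales} over $y\in[y_0,L]$ with density proportional to $1/y$, for a fixed large $y_0$. The average of $f_{\lfloor sy\rfloor}(x)$ is $\bar f_L(x)+o(1)$, uniformly in $s\in[1,1+\tau]$. Apply Jensen's inequality, let $L\to\infty$ along the subsequence, and then let $J\to\infty$. This gives $\rho_{[\beta]}(\lambda)\le\zeta$ for every $\lambda$, so $\zeta\ge C^*(\tau)$.
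\end{IEEEproof}

\emph{Remark.} The function $\kappa$ is characterized exactly and does not depend on $k$, but we have no closed form for it. The best constant $c_{n,k}$ in Theorem~\ref{thm:free} and the analogue of Theorem~\ref{thm:mix} for $k\ge3$ remain open.

\appendix
\subsection{Proof of Lemma \ref{lem:exp}}
For $1\le\lambda\le4K$ all terms are bounded, so let $\lambda>4K$. The event $X<\lambda/2$ has probability at most $e^{-\lambda/8}$. Its contribution to the expectations in the lemma, and to those of the Taylor polynomials below, is exponentially small. For $x\ge\lambda/2$ we have $h(x)=0$ and
\[
\log d(x)=\log x+\frac{b(x)}x-\frac{b(x)^2}{2x^2}+O(\lambda^{-3}).
\]
With $v=1-\theta$, the central moments of $X$ of orders two to six are
\[
\lambda v,\qquad \lambda v(1-2\theta),\qquad 3\lambda^2v^2+O(\lambda),\qquad O(\lambda^2),\qquad O(\lambda^3).
\]
Expand $\log x$, $b(x)/x$, $b(x)^2/x^2$ and $b(x)$ around $\lambda$, with remainders of orders six, four, two and four respectively. Write $\E'$ for expectation restricted to $X\ge\lambda/2$, and evaluate $b,b',b''$ at $\lambda$. Then
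\begin{align*}
\E'\log X&=\log\lambda-\frac v{2\lambda}+\frac{v(1-2\theta)}{3\lambda^2}-\frac{3v^2}{4\lambda^2}+O(\lambda^{-3}),\\
\E'\frac{b(X)}X&=\frac b\lambda+\frac{vb''}2-\frac{vb'}\lambda+\frac{vb}{\lambda^2}+O(\lambda^{-3}),\\
\E'\frac{b(X)^2}{2X^2}&=\frac{b^2}{2\lambda^2}+O(\lambda^{-3}),\qquad \E'b(X)=b+\frac{\lambda vb''}2+O(\lambda^{-2}).
\end{align*}
The last formula gives the claim about $\E\,d(X)$. In $\E D(\lambda\|d(X))$ the terms in $b''$ cancel, leaving
\[
v\Big(\frac12+b'\Big)+\frac1\lambda\Big[\frac{b^2}2-vb+\frac{v(5-\theta)}{12}\Big]+O(\lambda^{-2}).
\]
The bracket equals $Q(b)+\theta(b-\frac12+\frac\theta{12})$, which proves \eqref{eq:exp}.

\subsection{Positivity of $\kappa_*$}
We have $\rho^0_{[\alpha]}(\lambda)=\alpha+\lambda\E\log\frac\lambda{Z+\alpha}$ with $Z\sim\mathrm{Poisson}(\lambda)$. Frullani's formula, followed by the substitution $v=1-e^{-r}$ in the first term, gives
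\[
\E\log\frac\lambda{Z+\alpha}=\int_0^\infty\frac{e^{-\alpha r-\lambda(1-e^{-r})}-e^{-\lambda r}}r\,dr=\int_0^\infty e^{-\lambda v}f(v)\,dv .
\]
(Cut off both terms at a small $r>0$ before substituting; the mismatch vanishes with the cutoff.) Here $f(v)=-1/v$ for $v\ge1$, while for $v<1$,
\[
f(v)=\frac{(1-v)^\nu}{|\log(1-v)|}-\frac1v=\frac1v\int_\nu^{1+\nu}\big((1-v)^y-1\big)dy=\sum_{j\ge1}\gamma_jv^{j-1},\qquad \gamma_j=\int_\nu^{1+\nu}(-1)^j\binom yj dy .
\]
Direct integration gives $\gamma_1=\frac12-\alpha$ and $\gamma_2=\frac12(\nu^2-\frac16)=0$. Hence $f-\gamma_1=O(v^2)$ at zero, and Fubini's theorem yields
\[
\kappa_*=\Gamma(2+\nu)\int_0^\infty v^{-2-\nu}\big(f(v)-\gamma_1\big)dv .
\]
For $j\ge3$ we have $(-1)^j\binom yj=\binom y2w_j(y)$, where $w_j(y)=\frac2{j!}\prod_{i=2}^{j-1}(i-y)$ is positive and decreasing on $(0,2)$. As $\binom y2$ changes from negative to positive at $y=1$, we get $\gamma_j\le w_j(1)\gamma_2=0$. So for $v<1$,
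\[
f(v)-\gamma_1\ge v^2\sum_{j\ge3}\gamma_j=v^2\big(f(1-)-\gamma_1\big)=-\big(\tfrac12-\nu\big)v^2 .
\]
Integrating over $(0,1)$ and $(1,\infty)$, and using $\Gamma(2+\nu)>1$,
\[
\kappa_*\ge\Gamma(2+\nu)\Big[-\frac{\frac12-\nu}{1-\nu}+\frac{\frac12+\nu}{1+\nu}-\frac1{2+\nu}\Big]>0.07 .
\]

\subsection{Construction for Lemma \ref{lem:exist}}
It suffices to treat $\tau=0$, since $\rho_d(\lambda)=\E\rho^0_d(S\lambda)$. Let $d(0)=\frac12$, $d(1)=2$ and $d(x)=x+\frac34$ for $x\ge2$. Braess and Sauer \cite{bs} proved that the binary predictor $q_N(x)=d(x)/(d(x)+d(N-x))$ has maximal next-symbol regret $(1+o(1))/(2N)$ over $\theta\in[0,1]$. At $\theta=\lambda/N$, $N$ times this regret is at least $\E D(\lambda\|Nq_N(X))$. Fatou's lemma therefore gives $\rho_d\le\frac12$.

We first make this inequality strict. Since $Q(\frac34)<0$, Lemma~\ref{lem:exp} provides an integer $x_0\ge2$ with $\rho_d(\lambda)\le\frac12-c/\lambda$ for $\lambda\ge x_0$. Note that $D(\lambda\|v)$ is strictly increasing in $v\ge\lambda$.

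Lower $d(x_0)$ by a small $\eta>0$. The risk strictly decreases on $(0,x_0]$, and it increases by at most $\eta\lambda P_\lambda(x_0)$ for $\lambda\ge x_0$. The new risk is thus at most $\frac12$ everywhere, and at most $\frac12-c'/\lambda$ on $[\frac14,\infty)$. Next lower $d(0)$ by a small $\eta'>0$. The risk strictly decreases on $[0,\frac14]$, and it increases by at most $4\eta'\lambda e^{-\lambda}$ elsewhere. We obtain a rule $\tilde d(x)=x+\frac34+h(x)$, with $h$ local and $\rho_{\tilde d}<\frac12$ everywhere.

Finally consider $\sigma_a+h\ge\tilde d$ for $a\ge1$. By Lemma~\ref{lem:exp}, its risk satisfies \eqref{eq:sig0} uniformly in $a$. Since $\varepsilon_a\ge\varepsilon_1$ and $2\nu<1$, this risk is at most $\frac12-c\psi$ on some $[\Lambda,\infty)$, with $\Lambda$ independent of $a$. As $a\to\infty$, $\sigma_a+h$ tends pointwise to $\tilde d$ with bounded difference, so the risks converge uniformly on $[0,\Lambda]$. Any sufficiently large $a$ gives the required rule $d_0$.

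\end{document}
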